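\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\def\d{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Fb}{\mathbb{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathscr{U}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\Lb}{\mathbb{L}^2}
\newcommand{\Sb}{\mathbb{S}}
\newcommand{\Hb}{\mathbb{H}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Hc}{\mathcal{H}}
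\newcommand{\tX}{\mathtt{X}}
\newcommand{\tY}{\mathtt{Y}}
\newcommand{\pa}{\partial}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\wh}{\widehat}

\title{Extended mean-field control under constraints: Counterexamples and a short proof of a corrected maximum principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the stochastic maximum principle (SMP) stated by Bo, Wang and Yu for mean-field control with joint law dependence under expectation constraints and pathwise constraints. That theorem and the Fritz-John theorem behind it are false as stated, and we give elementary counterexamples. We then prove a corrected SMP, in which one term is replaced by its conditional expectation and the adjoint equation has an orthogonal martingale part when the filtration requires it. We work under their standing assumption, with three regularity conventions made explicit. The corrected SMP holds exactly when there are only expectation constraints, and up to an arbitrarily small error in general. With pathwise constraints it holds exactly if the dynamics are Lipschitz in the control and any violation of these constraints can be removed by a proportional change of the control. Neither of these two conditions can be dropped. The exact SMP is obtained from one application of the Hahn--Banach theorem and a Riesz representation, without nonsmooth calculus, limits of multipliers or It\^o's formula.

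\medskip
\noindent\textbf{Keywords}: Mean-field control, expectation constraints, pathwise constraints, stochastic maximum principle, Fritz-John conditions.
\end{abstract}

\section{Introduction}

Constraints in stochastic control are usually imposed either in expectation or along almost every path. The first kind takes values in a space of continuous functions of time, whose positive cone has interior points. The second kind takes values in an $L^2$ space, whose positive cone has none. This difference affects whether Lagrange multipliers exist.

For constraints in expectation, maximum principles with measure multipliers were obtained by Frankowska and Zhang \cite{FZ} and Frankowska and L\"u \cite{FL} for stochastic evolution equations, and by Hu et al.\ \cite{HTX} for SDEs. For general infinite-dimensional constraints, nontrivial multipliers are known to require additional hypotheses; see Brokate \cite{Brokate} and Liu et al.\ \cite{LLZZ}. Approximate conditions are the usual substitute, as in B\"orgens et al.\ \cite{BKMW} and, for deterministic mixed constraints, Moreira and de Oliveira \cite{MO}.

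For mean-field control (MFC) with dependence on the joint law of state and control, the unconstrained SMP is due to Acciaio et al.\ \cite{ABC}. Bo, Wang and Yu \cite{BWY} consider the constrained problem (C-MFC) with both kinds of constraints. They state a Fritz-John (FJ) theorem on Banach spaces \cite[Theorem 2.6]{BWY} and deduce an SMP \cite[Theorem 3.12]{BWY}, in both cases without a constraint qualification.

The present paper looks for a simple proof of this SMP. \emph{No proof at the stated strength is possible, because both theorems are false.} The proof in \cite{BWY} passes multipliers of norm one to a weak-$*$ limit, and that limit can be zero. Example~\ref{ex:abstract} refutes the FJ theorem. Example~\ref{ex:state}, a scalar linear-quadratic problem, refutes the SMP. Example~\ref{ex:adapted} shows that, even without pathwise constraints, one term of the stated minimum condition must be replaced by its conditional expectation.

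What we prove instead is Theorem~\ref{thm:SMP}. Under Assumption~\ref{ass1}, which is the assumption of \cite{BWY} read as in Remark~\ref{rem:reading}, the corrected SMP of Definition~\ref{def:SMP} holds
\begin{itemize}
\item exactly, when there are only expectation constraints;
\item exactly, with pathwise constraints, under the additional Assumption~\ref{ass2}, neither half of which can be dropped;
\item in all cases with an arbitrarily small error, at controls arbitrarily close to the optimal one that need not be feasible.
\end{itemize}
For pathwise constraints on the state alone we obtain in general only the last statement.

The proof eliminates the state and has two steps. First, an optimal control locally minimizes a sublinear function of the cost and the constraints, and a linear minorant of that function is the required multiplier. Second, the adjoint pair $(Y,Z)$ is the Riesz representative of a linear functional. This gives existence, uniqueness and the duality relation for the adjoint backward SDE (BSDE) at once. In contrast to \cite{BWY}, we need no generalized gradients, weak-$*$ compactness, It\^o's formula or BSDE theory. We differentiate only along segments, and Ekeland's principle enters only in the approximate statement.

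The ingredients are classical. Lemma~\ref{lem:HB} is a form of the Mazur--Orlicz theorem \cite{MazurOrlicz}, proved as in Pt\'ak \cite{Ptak}. The penalty function is that of Ioffe's reduction theorem \cite{Ioffe}, combined with the scalarization of Gerth and Weidner \cite{GW}. The approximate statement comes from the Ekeland argument that is also used in \cite{BWY,LLZZ}. The iteration in Lemma~\ref{lem:error} is Filippov's \cite{Filippov}. Defining the adjoint by duality goes back to Bismut \cite{Bismut}; see also L\"u and Zhang \cite{LZ}. Backhoff and Silva \cite{BS} identified the adjoint with a multiplier in the Hilbert space of It\^o processes, a viewpoint shared by \cite{BWY}. Our contribution is the correction of the statement and the short route to it.

Section~\ref{sec:FJ} treats the FJ condition, Section~\ref{sec:MFC} proves the SMP, and Section~\ref{sec:ex} contains the control examples. Two auxiliary proofs are placed in Appendix~\ref{app}.

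\medskip
\noindent\textbf{Notations.} The letter $c$ denotes a constant that may change from line to line.
\begin{center}
\begin{tabular}{ll}
$y^+$, $y^-$ & Positive and negative parts, taken componentwise\\
$K^+$ & Continuous linear functionals that are nonnegative on the cone $K$\\
$\Law(\xi)$, $\|\xi\|_2$ & Law and $L^2(\Omega)$ norm of a random variable\\
$\Lb$ & Progressive processes with $\|\beta\|^2:=\int_0^T\|\beta_t\|_2^2\,\d t<\infty$\\
$\Hb$ & The space $\Lb$ of $\R^n\times\R^{n\times r}$-valued processes\\
$\Sb$ & Progressive mean-square continuous $\R^n$-valued processes, norm $\sup_t\|X_t\|_2$\\
$\X$ & The space $L^2([0,T];\R^l)$
\end{tabular}
\end{center}

\section{Generalized Fritz-John Optimality Condition}\label{sec:FJ}

Let $I=I_1\cup I_2$ be a partition of a finite set. Let $C$ be a closed convex subset of a Banach space $\tX$, and let $K_i$ be a closed convex cone in a Banach space $\tY_i$ for $i\in I$. We consider the problem
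\begin{equation}\label{eq:P}
\text{minimize } f(x) \text{ over } x\in C\quad\text{subject to}\quad g_i(x)\in-K_i,\quad i\in I.
\end{equation}
Equality constraints correspond to $K_i=\{0\}$. Write $d_i(y):=\dist(y,-K_i)$.

Fix a linear subspace $\tX_0\subset\tX$ of directions and put $V(x):=(C-x)\cap\tX_0$. We assume that each $F\in\{f\}\cup\{g_i\}_{i\in I}$ is continuous on $C$, and that at each $x\in C$ there is a linear map $F'(x)$ on $\tX_0$ with
\begin{equation}\label{eq:dir}
F(x+sv)=F(x)+sF'(x)v+o(s)\quad\text{as } s\downarrow0,\qquad v\in V(x).
\end{equation}
The continuously differentiable setting of \cite{BWY} is included, with $\tX_0=\tX$.

\subsection{A Hahn--Banach lemma}

\begin{lemma}\label{lem:HB}
Let $p$ be a continuous sublinear function on a normed space $\tY$, and let $V\ni0$ be a convex subset of a vector space. Let $G:V\to\tY$ and a linear map $A$ satisfy $G(sv)=G(0)+sAv+o(s)$ as $s\downarrow0$ for each $v\in V$. Suppose that, for each $v\in V$, we have $p(G(sv))\ge p(G(0))$ for all small $s>0$. Then there is $\ell\in\tY^*$ such that
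\[
\ell\le p,\qquad \ell(G(0))=p(G(0)),\qquad \ell(Av)\ge0\quad\text{for all } v\in V.
\]
\end{lemma}

\begin{proof}
Put $\bar y=G(0)$ and $a=p(\bar y)$. Since $p$ is convex and Lipschitz,
\[
a\le p(G(sv))\le(1-s)a+s\,p(\bar y+Av)+o(s).
\]
Hence $p\ge a$ on the convex set $D=\bar y+AV$. The function
\[
q(y)=\inf\{p(y+sz)-sa;\ s\ge0,\ z\in D\}
\]
satisfies $-p(-y)\le q(y)\le p(y)$, and it is sublinear because $D$ is convex. The Hahn--Banach theorem gives a linear $\ell\le q$, which is continuous as $\ell\le p$. For $z\in D$ we have $\ell(-z)\le q(-z)\le-a$, so $\ell\ge a$ on $D$. Together with $\ell(\bar y)\le a$, this proves the lemma.
\end{proof}

\subsection{The FJ condition on Banach spaces}

For $x\in C$ and $\zeta\in\tX^*$, we say that $\mathrm{FJ}(x,\zeta)$ holds if there are $r_0\ge0$ and $\lambda_i\in K_i^+$, $i\in I$, with
\begin{gather}
r_0+\sum_{i\in I}\|\lambda_i\|=1,\qquad \lambda_i(g_i(x))=\|\lambda_i\|\,d_i(g_i(x)),\quad i\in I,\label{eq:FJ1}\\
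r_0f'(x)v+\sum_{i\in I}\lambda_i(g_i'(x)v)+\zeta(v)\ge0,\qquad v\in V(x).\label{eq:FJ2}
\end{gather}
At a feasible point, the second part of \eqref{eq:FJ1} is complementary slackness. Theorem 2.6 of \cite{BWY} asserts that $\mathrm{FJ}(\wh x,0)$ holds at every local solution $\wh x$ of a continuously differentiable problem with separable spaces for the inequalities and Hilbert spaces for the equalities. It fails for a reason of the classical kind (cf.\ \cite{Brokate}).

\begin{example}\label{ex:abstract}
On $C=\tX=\ell^2$, minimize $\sum_kx_k/k$ subject to $(x_k/k)_{k\ge1}=0$ in $\ell^2$. The only feasible point is $0$. Condition \eqref{eq:FJ2} with $\zeta=0$ says that every coordinate of the multiplier $\lambda\in\ell^2$ equals $-r_0$. Thus $r_0=0$ and $\lambda=0$, contradicting \eqref{eq:FJ1}.
\end{example}

\begin{theorem}[FJ necessary condition]\label{thm:FJ}
Let $\wh x$ be a local solution of \eqref{eq:P}, and put $S=\{x\in C;\ g_j(x)\in-K_j,\ j\in I_2\}$.
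\begin{itemize}
\item[{\rm(a)}] Suppose that $K_i$ has nonempty interior for $i\in I_1$. If $I_2\ne\varnothing$, suppose also that on a neighborhood of $\wh x$ in $C$ the maps $f$ and $g_i$, $i\in I_1$, are Lipschitz and
\begin{equation}\label{eq:EB}
\dist(x,S)\le c\sum_{j\in I_2}d_j(g_j(x)).
\end{equation}
Then $\mathrm{FJ}(\wh x,0)$ holds, with $r_0+\sum_{i\in I_1}\|\lambda_i\|>0$.
\item[{\rm(b)}] Without the hypotheses of {\rm(a)}, for each $\epsilon>0$ there are $x\in C$ and $\zeta\in\tX^*$ such that $\|x-\wh x\|\le\epsilon$, $\|\zeta\|\le\epsilon$ and $\mathrm{FJ}(x,\zeta)$ holds.
\end{itemize}
\end{theorem}

\begin{proof}
We treat the cost as a constraint with index $0\notin I$, so that $\tY_0=\R$, $K_0=\R_+$ and $\lambda_0=r_0$. Write $g=(g_i)_{i\in\{0\}\cup I}$.

(a) Let $g_0=f-f(\wh x)$. Choose an interior point $e$ of $K=\prod_{i\in\{0\}\cup I_1}K_i$. For $y=(y_i)_{i\in\{0\}\cup I}$, let $y^1$ be its components in $\{0\}\cup I_1$ and put
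\[
\tau(y)=\inf\{s\in\R;\ se-y^1\in K\}.
\]
This function is sublinear and satisfies $y_0/e_0\le\tau(y)\le c\|y^1\|$, so it is Lipschitz. If $y^1\in-K$ then $\tau(y)\le0$. If $\tau(y)<0$ then $y^1\in-K$ and $y_0<0$. Optimality therefore gives $\tau(g(x))\ge0$ for $x\in S$ near $\wh x$.

If $I_2\ne\varnothing$, the Lipschitz hypothesis extends this to $\tau(g(x))\ge-c\,\dist(x,S)$ for $x\in C$ near $\wh x$, and \eqref{eq:EB} applies. In either case there is a constant $c'\ge0$ such that
\[
p(y):=\tau(y)+c'\sum_{j\in I_2}d_j(y_j)\quad\text{satisfies}\quad p(g(x))\ge0=p(g(\wh x))\quad\text{for } x\in C \text{ near } \wh x.
\]
Lemma~\ref{lem:HB} with $G(v)=g(\wh x+v)$ and $V=V(\wh x)$ gives $\ell=(\lambda_i)\le p$ satisfying \eqref{eq:FJ2} with $\zeta=0$. Since $p\le0$ on $-\prod_iK_i$, each $\lambda_i$ lies in $K_i^+$. The nonpositive numbers $\lambda_i(g_i(\wh x))$ add up to $0$, so they all vanish. Finally $\ell(-e,0)\le p(-e,0)\le-1$, so $(\lambda_i)_{i\in\{0\}\cup I_1}\ne0$ and we may normalize.

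(b) Decrease $\epsilon$ so that $\wh x$ is optimal on $C_\epsilon=\{x\in C;\ \|x-\wh x\|\le2\epsilon\}$. Let $g_0=f-f(\wh x)+\epsilon^2$ and $P(x)=\max_id_i(g_i(x))$. Then $P$ is continuous and strictly positive on the complete set $C_\epsilon$, and $P(\wh x)=\epsilon^2$. Ekeland's principle \cite{Ekeland} gives $x\in C_\epsilon$ with $\|x-\wh x\|\le\epsilon$ that minimizes $P+\epsilon\|\cdot-x\|$ on $C_\epsilon$.

Apply Lemma~\ref{lem:HB} on $V(x)$ with $G(v)=(g(x+v),v)$ and $p(y,v)=\max_id_i(y_i)+\epsilon\|v\|$. We obtain $\ell=((\lambda_i),\zeta)$ satisfying \eqref{eq:FJ2}. From $\ell\le p$ we get $\|\zeta\|\le\epsilon$, $\lambda_i\in K_i^+$ and $\sum_i\|\lambda_i\|\le1$. Positivity of $\lambda_i$ implies $\lambda_i\le\|\lambda_i\|d_i$, and so
\[
0<P(x)=\sum_i\lambda_i(g_i(x))\le\sum_i\|\lambda_i\|\,d_i(g_i(x))\le P(x)\sum_i\|\lambda_i\|\le P(x).
\]
Equality holds throughout, which gives \eqref{eq:FJ1}.
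\end{proof}

\section{Extended MFC Problems with Constraints}\label{sec:MFC}

Let $(\Omega,\F,\Fb,\Pb)$ satisfy the usual conditions and carry an $r$-dimensional $\Fb$-Brownian motion $W$. Fix an $\R^n$-valued $\kappa\in L^2(\F_0)$ and a closed convex set $U\subset\R^l$. The controls form the closed convex set $\U$ of $U$-valued processes in $\Lb$. For $\alpha\in\Lb$ put $\widetilde\alpha^t=\alpha\mathbf 1_{[0,t]}$, a random element of $\X$. For $h=(h^1,h^2)\in\Hb$ put
\begin{equation}\label{eq:I}
(\Ic h)_t=\int_0^th^1_s\,\d s+\int_0^th^2_s\,\d W_s,\qquad\text{so that}\quad\|(\Ic h)_t\|_2^2\le c\int_0^t\|h_s\|_2^2\,\d s.
\end{equation}

\subsection{Partial L-derivative}

The lift of a function $\varphi(t,x,\rho,u)$ is obtained by substituting $\rho=\Law(\vartheta)$ with $\vartheta\in L^2(\Omega;\R^n\times\R^l)$. If the lift is differentiable, its gradient in $\vartheta$ has the form $(\pa_\mu\varphi,\pa_\nu\varphi)(t,x,\rho,u)(\vartheta)$; see \cite[Section 5.2]{CD}. As usual, we use jointly Borel versions of these functions. By the \emph{first derivatives} of $\varphi$ we mean the gradients of its lift in the variables other than $t$, the gradient in $\vartheta$ being measured in $L^2$. Primes denote copies on a second probability space, with expectation $\E'$.

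For $(X,\alpha)\in\Sb\times\Lb$ let $\rho_t=\Law(X_t,\alpha_t)$ and $\varphi[X,\alpha]_t=\varphi(t,X_t,\rho_t,\alpha_t)$. Define
\begin{align*}
(\varphi_X\xi)_t&=\nabla_x\varphi(t,X_t,\rho_t,\alpha_t)\xi_t+\E'\big[\pa_\mu\varphi(t,X_t,\rho_t,\alpha_t)(X'_t,\alpha'_t)\xi'_t\big],\\
\Dc_x\varphi(t)&=\nabla_x\varphi(t,X_t,\rho_t,\alpha_t)+\E'\big[\pa_\mu\varphi(t,X'_t,\rho_t,\alpha'_t)(X_t,\alpha_t)\big],
\end{align*}
the second for scalar $\varphi$. Define $\varphi_\alpha v$ and $\Dc_u\varphi$ in the same way from $\nabla_u$ and $\pa_\nu$. Any further random arguments of $\varphi$ are primed whenever $X_t$ is primed in the first pair of parentheses. Fubini's theorem gives, for integrable terms,
\begin{equation}\label{eq:swap}
\E[(\varphi_X\xi)_t]=\E\langle\Dc_x\varphi(t),\xi_t\rangle,\qquad\E[(\varphi_\alpha v)_t]=\E\langle\Dc_u\varphi(t),v_t\rangle.
\end{equation}
The same notation applies to functions of the state law only.

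\subsection{Formulation of C-MFC problems}

The data are $B=(b,\sigma)$, $f$ and $\psi=(\psi^j)_{j\in I_2}$, which are functions of $(t,x,\rho,u)$, together with $g(x,\mu)$ and $\phi^i(t,x,\mu,\gamma)$, $i\in I_1$. Here $\mu$ is a law on $\R^n$ and $\gamma\in\X$. On $\Sb\times\Lb$ define
\begin{gather*}
J(X,\alpha)=\E\Big[\int_0^Tf[X,\alpha]_t\,\d t+g(X_T,\Law(X_T))\Big],\\
\Phi_i(X,\alpha)(t)=\E\big[\phi^i(t,X_t,\Law(X_t),\widetilde\alpha^t)\big],\qquad\Psi_j(X,\alpha)=\psi^j[X,\alpha].
\end{gather*}
The state $X^\alpha$ solves the McKean--Vlasov SDE $X=\kappa+\Ic B[X,\alpha]$. The C-MFC problem is
\begin{equation}\label{eq:CMFC}
\begin{cases}
\text{minimize } J(X^\alpha,\alpha)\text{ over }\alpha\in\U\text{ subject to}\\
\Phi_i(X^\alpha,\alpha)(t)\ge0\text{ for all } t\in[0,T],\quad i\in I_1,\\
\Psi_j(X^\alpha,\alpha)\ge0,\quad\d t\times\d\Pb\text{-a.e.},\quad j\in I_2.
\end{cases}
\end{equation}

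\begin{ass}\label{ass1}\
\begin{itemize}
\item[{\rm(A1)}] The data are Borel, and their lifts are $C^1$ for each $t$. The lifts of the $\phi^i$ and their first derivatives are continuous in all variables, including $t$. Moreover $f(\cdot,0,\delta_0,0)\in L^1(0,T)$ and $\psi(\cdot,0,\delta_0,0)\in L^2(0,T)$.
\item[{\rm(A2)}] The first derivatives of $\psi$, and those of $B$ in $x$ and in the law, are bounded.
\item[{\rm(A3)}] The functions $B$, $\nabla_uB$ and the first derivatives of $f$, $g$, $\phi^i$ are bounded by
\[
c\Big(1+|x|+|u|+\|\gamma\|_\X+\int|x'|^2\,\d\rho+\Big(\int|u'|^2\,\d\rho\Big)^{1/2}\Big).
\]
Variables on which a function does not depend are omitted, and $\mu$ replaces $\rho$ for $g$ and $\phi^i$.
\end{itemize}
\end{ass}

\begin{remark}\label{rem:reading}
This is Assumption 1 of \cite{BWY} with three conventions. Continuous differentiability is understood jointly, as in (A1). The integrability in (A1) is added so that $J$ and $\Psi$ are well defined. The second moment of the control carries a square root; it is printed without one in \cite{BWY}, and then $J$ need not be finite on $\U$. Our counterexamples satisfy both versions.
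\end{remark}

By (A2),
\begin{equation}\label{eq:lip}
\|(B,\psi)[X,\alpha]_t-(B,\psi)[\bar X,\alpha]_t\|_2\le c\|X_t-\bar X_t\|_2.
\end{equation}
Picard iteration therefore gives a unique $X^\alpha\in\Sb$. If $\bar X=\kappa+\Ic h$, then
\[
X^\beta-\bar X=\Ic(B[X^\beta,\beta]-B[\bar X,\beta])+\Ic(B[\bar X,\beta]-h),
\]
and Gronwall's lemma yields
\begin{equation}\label{eq:stab}
\|X^\beta_t-\bar X_t\|_2^2\le c\int_0^t\|B[\bar X,\beta]_s-h_s\|_2^2\,\d s.
\end{equation}
The next lemma collects the routine calculus. It is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:diff}
Let Assumption~\ref{ass1} hold. Let $\alpha\in\Lb$, $X=X^\alpha$, $\xi\in\Sb$, and let $v\in\Lb$ be bounded.
\begin{itemize}
\item[{\rm(i)}] The maps $J$, $\Phi_i$, $\Psi_j$, with values in $\R$, $C[0,T]$, $\Lb$ respectively, are Lipschitz on bounded subsets of $\Sb\times\Lb$.
\item[{\rm(ii)}] Each $F\in\{B,J,\Phi_i,\Psi_j\}$ satisfies $F(X+s\xi,\alpha+sv)=F(X,\alpha)+s(F_X\xi+F_\alpha v)+o(s)$, where $B$ takes values in $\Hb$. For $B$ and $\Psi_j$ the derivatives are those of Section 3.1, and
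\begin{align*}
J_X\xi&=\E\Big[\int_0^T(f_X\xi)_t\,\d t+(g_X\xi)_T\Big],&J_\alpha v&=\E\int_0^T(f_\alpha v)_t\,\d t,\\
((\Phi_i)_X\xi)(t)&=\E[(\phi^i_X\xi)_t],&((\Phi_i)_\alpha v)(t)&=\E\langle D_\gamma\phi^i(t),\widetilde v^t\rangle_\X.
\end{align*}
Here $D_\gamma\phi^i(t)\in\X$ is evaluated at $(t,X_t,\Law(X_t),\widetilde\alpha^t)$.
\item[{\rm(iii)}] The map $\alpha\mapsto X^\alpha$ is continuous from $\Lb$ to $\Sb$. The operator $1-B_X\Ic$ is an isomorphism of $\Hb$, and $X^{\alpha+sv}=X+s\Ic h+o(s)$ in $\Sb$, where $h=(1-B_X\Ic)^{-1}B_\alpha v$.
\end{itemize}
\end{lemma}

For the exact SMP with pathwise constraints we add the following condition. Its second part involves neither the dynamics nor the cost. It says that, with the state frozen, the control can remove a violation at a proportional price.

\begin{ass}\label{ass2}\
\begin{itemize}
\item[{\rm(R1)}] $\nabla_uB$ is bounded.
\item[{\rm(R2)}] There is $c$ such that each $(X,\alpha)\in\Sb\times\U$ admits $\beta\in\U$ with $\psi[X,\beta]\ge0$ and $\|\beta_t-\alpha_t\|_2\le c\|\psi[X,\alpha]_t^-\|_2$ for a.e.\ $t$.
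\end{itemize}
\end{ass}

\begin{remark}\label{rem:inward}
Condition (R2) holds if some $w\in\R^l$ satisfies $U+\R_+w\subset U$, $\langle\nabla_u\psi^j,w\rangle\ge1$ and $\langle\pa_\nu\psi^j,w\rangle\ge0$ everywhere, for all $j\in I_2$. Indeed, with $\theta=|\psi[X,\alpha]^-|$ we have $\frac{\d}{\d s}\psi^j[X,\alpha+s\theta w]\ge\theta$, so $\beta=\alpha+\theta w$ works. It also holds, by truncation, for $U=\R$ and two-sided bounds $\underline a(t,x,\mu)\le u\le\overline a(t,x,\mu)$ with $\underline a\le\overline a$.
\end{remark}

\begin{lemma}\label{lem:error}
Under Assumptions~\ref{ass1} and~\ref{ass2}, the map $\alpha\mapsto X^\alpha$ is Lipschitz. Moreover, there is $c$ such that each $\alpha\in\U$ admits $\bar\alpha\in\U$ with $\psi[X^{\bar\alpha},\bar\alpha]\ge0$ and $\|\bar\alpha-\alpha\|\le c\|\psi[X^\alpha,\alpha]^-\|$.
\end{lemma}

The proof is also in Appendix~\ref{app}.

\subsection{The SMP for C-MFC problems}

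Fix $\alpha\in\U$ and $X=X^\alpha$. Fix also $r_0\ge0$, finite nonnegative measures $\mu^i$ on $[0,T]$, and nonnegative $\eta^j\in\Lb$. Define the Lagrangian and the Hamiltonian by
\begin{gather*}
L=r_0J-\sum_{i\in I_1}\int_{[0,T]}\Phi_i\,\d\mu^i-\sum_{j\in I_2}\langle\eta^j,\Psi_j\rangle_{\Lb},\\
\Hc=\langle b,y\rangle+\mathrm{tr}(\sigma z^\top)+r_0f-\sum_{j\in I_2}\eta^j\psi^j.
\end{gather*}
In $\Dc_x\Hc(t)$ and $\Dc_u\Hc(t)$, the arguments $(y,z,\eta)$ are evaluated at $(Y_t,Z_t,\eta_t)$. The adjoint BSDE is
\begin{equation}\label{eq:BSDE}
Y_t=r_0\Dc_xg(T)+\int_t^T\Dc_x\Hc(s)\,\d s-\sum_{i\in I_1}\int_{[t,T]}\Dc_x\phi^i(s)\,\mu^i(\d s)-\int_t^TZ_s\,\d W_s-(N_T-N_t).
\end{equation}
A solution consists of $(Y,Z)\in\Hb$ and a square-integrable martingale $N$, orthogonal to $W$, with $N_0=0$.

We use the Kunita--Watanabe decomposition \cite{KW}: every $\Theta\in L^2(\F_T)$ is uniquely of the form $\E[\Theta|\F_0]+\int_0^TZ\,\d W+N_T$ with $Z\in\Lb$ and such an $N$. When $\Fb$ is the augmented filtration generated by $\F_0$ and $W$, we have $N=0$.

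\begin{lemma}\label{lem:adjoint}
Under Assumption~\ref{ass1}, the BSDE \eqref{eq:BSDE} has a unique solution, and $P=(Y,Z)$ is characterized by
\begin{equation}\label{eq:dual}
\langle P,(1-B_X\Ic)h\rangle_\Hb=L_X\Ic h,\qquad h\in\Hb.
\end{equation}
\end{lemma}

\begin{proof}
For any $P=(Y,Z)\in\Hb$, consider the random measure
\[
\Gamma(\d t)=r_0\Dc_xg(T)\,\delta_T(\d t)+\Dc_x\Hc(t)\,\d t-\sum_{i\in I_1}\Dc_x\phi^i(t)\,\mu^i(\d t).
\]
By (A2) and (A3), it has a progressive square-integrable density with respect to the deterministic measure $\delta_T+\d t+\sum_i\mu^i$. Equation \eqref{eq:BSDE} reads
\[
Y_t=\Gamma([t,T])-\int_t^TZ_s\,\d W_s-(N_T-N_t).
\]
With $\Gamma$ frozen, this equation has exactly one solution $(\bar Y,\bar Z,\bar N)$. Namely, $\bar Y_t=\E[\Gamma([t,T])|\F_t]$, and $(\bar Z,\bar N)$ comes from the decomposition of $\Gamma([0,T])$.

For $h\in\Hb$, Fubini's theorem, the martingale property of $\int h^2\,\d W$ and It\^o's isometry give
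\begin{align*}
\E\int_{[0,T]}\langle(\Ic h)_t,\Gamma(\d t)\rangle
&=\E\int_0^T\langle h^1_s,\Gamma([s,T])\rangle\,\d s+\E\Big\langle\int_0^Th^2_s\,\d W_s,\Gamma([0,T])\Big\rangle\\
&=\langle(\bar Y,\bar Z),h\rangle_\Hb.
\end{align*}
By \eqref{eq:swap}, the left side equals $L_X\Ic h+\langle P,B_X\Ic h\rangle_\Hb$. So $P$ defines a solution of \eqref{eq:BSDE}, that is, $P=(\bar Y,\bar Z)$ in $\Hb$, if and only if \eqref{eq:dual} holds. Since $L_X\Ic$ is bounded and $1-B_X\Ic$ is an isomorphism, the Riesz theorem gives exactly one such $P$.
\end{proof}

\begin{definition}\label{def:SMP}
For $\alpha\in\U$ and $\zeta\in\Lb$, we say that $\mathrm{SMP}(\alpha,\zeta)$ holds if $r_0$, $\mu^i$, $\eta^j$ can be chosen so that
\begin{itemize}
\item[(i)] $\mu^i$ is supported on $\{t;\ \Phi_i(X^\alpha,\alpha)(t)\le0\}$ for $i\in I_1$;
\item[(ii)] $\eta^j=0$ a.e.\ on $\{\Psi_j(X^\alpha,\alpha)>0\}$ for $j\in I_2$;
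\item[(iii)] $r_0+\sum_{i\in I_1}\mu^i([0,T])+\sum_{j\in I_2}\|\eta^j\|=1$;
\item[(iv)] with $(Y,Z)$ given by \eqref{eq:BSDE}, we have, $\d t\times\d\Pb$-a.e.\ and for all $u\in U$,
\begin{equation}\label{eq:min}
\Big\langle\Dc_u\Hc(t)-\sum_{i\in I_1}\E\Big[\int_{[t,T]}D_\gamma\phi^i(s)_t\,\mu^i(\d s)\,\Big|\,\F_t\Big]+\zeta_t,\ u-\alpha_t\Big\rangle\ge0.
\end{equation}
\end{itemize}
In \eqref{eq:min} we take a jointly measurable version of $D_\gamma\phi^i(s)_t$ and a progressive version of the conditional expectation.
\end{definition}

\begin{remark}\label{rem:compare}
For a feasible $\wh\alpha$, the property $\mathrm{SMP}(\wh\alpha,0)$ is the conclusion of \cite[Theorem 3.12]{BWY} with three amendments. The conditional expectation in \eqref{eq:min} is new; it plays no role if the $\phi^i$ do not depend on $\gamma$. The martingale $N$ is new; it vanishes in a Brownian filtration. Inside $\E'$ the pair $(Y,Z)$ is primed, as it is in the proof in \cite{BWY}, though not in the statement there.
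\end{remark}

\begin{theorem}[SMP for C-MFC problems]\label{thm:SMP}
Let Assumption~\ref{ass1} hold, and let $\wh\alpha$ be optimal for \eqref{eq:CMFC}.
\begin{itemize}
\item[{\rm(a)}] If $I_2=\varnothing$ or Assumption~\ref{ass2} holds, then $\mathrm{SMP}(\wh\alpha,0)$ holds, with $r_0+\sum_{i\in I_1}\mu^i([0,T])>0$.
\item[{\rm(b)}] In all cases, for each $\epsilon>0$ there are $\alpha\in\U$ and $\zeta\in\Lb$ such that $\|\alpha-\wh\alpha\|\le\epsilon$, $\|\zeta\|\le\epsilon$ and $\mathrm{SMP}(\alpha,\zeta)$ holds.
\end{itemize}
\end{theorem}

\begin{proof}
We apply Theorem~\ref{thm:FJ} with $\tX=\Lb$, $C=\U$ and $\tX_0$ the bounded processes. The objective is $J(X^\alpha,\alpha)$. The constraint maps are $-\Phi_i(X^\alpha,\alpha)\in C[0,T]$ and $-\Psi_j(X^\alpha,\alpha)\in\Lb$, and the cones consist of the nonnegative elements. By Lemma~\ref{lem:diff}, each of these maps is continuous and satisfies \eqref{eq:dir}. For $F\in\{J,\Phi_i,\Psi_j\}$, the derivative of $\alpha\mapsto F(X^\alpha,\alpha)$ is
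\[
v\mapsto F_X\Ic h+F_\alpha v,\qquad h=(1-B_X\Ic)^{-1}B_\alpha v.
\]
The cone in $C[0,T]$ has interior points. Under Assumption~\ref{ass2}, Lemmas~\ref{lem:diff}(i) and~\ref{lem:error} supply the Lipschitz property and \eqref{eq:EB}. Thus $\mathrm{FJ}(\alpha,\zeta)$ holds, with $(\alpha,\zeta)=(\wh\alpha,0)$ and the stated nondegeneracy in case (a), and with the stated bounds in case (b).

The positive functionals $\lambda_i$ and $\lambda_j$ are measures $\mu^i$ and nonnegative processes $\eta^j$, so the normalization in \eqref{eq:FJ1} is (iii). In both spaces, the distance of $y$ to the negative cone is $\|y^+\|$. The second part of \eqref{eq:FJ1} then gives $\lambda(y)=\|\lambda\|\|y^+\|\ge\lambda(y^+)$, whence $\lambda(y^-)=0$. With $y=-\Phi_i$ and $y=-\Psi_j$, this is (i) and (ii).

Let $G_t$ denote the first argument of the inner product in \eqref{eq:min}. It is progressive and $\d t\times\d\Pb$-integrable. For bounded $v$ with $\alpha+v\in\U$, we use in turn \eqref{eq:FJ2}, then \eqref{eq:dual}, then \eqref{eq:swap} and Fubini's theorem:
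\begin{align*}
0&\le L_X\Ic h+L_\alpha v+\langle\zeta,v\rangle_{\Lb}\\
&=\langle P,B_\alpha v\rangle_\Hb+L_\alpha v+\langle\zeta,v\rangle_{\Lb}
=\E\int_0^T\langle G_t,v_t\rangle\,\d t.
\end{align*}
The conditional expectation can be inserted in the last step because $v_t$ is $\F_t$-measurable. For $u\in U$, take
\[
v=\frac{u-\alpha}{1+|u-\alpha|}\,\mathbf 1_{\{\langle G,u-\alpha\rangle<0\}}.
\]
This shows that $\langle G,u-\alpha\rangle\ge0$ a.e. Letting $u$ run through a countable dense subset of $U$ gives (iv).
\end{proof}

\section{Constrained Stochastic Control Problems: Examples}\label{sec:ex}

\subsection{Counterexamples}

In the three examples below, $T=1$, $n=l=r=1$, $U=\R$, and no coefficient depends on a law. The filtration is generated by $\kappa$ and $W$, and Assumption~\ref{ass1} holds. To meet the convention $I_1\ne\varnothing$ of \cite{BWY} in the first two, add the constraint $\phi\equiv1$, whose multiplier is zero by (i).

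\begin{example}[(R2) cannot be dropped]\label{ex:state}
Let $b=u$, $\sigma=0$, $\kappa=1$, $f=u^2/2$, $g=2x$ and $\psi=x$. Then
\[
J=\E\Big[\frac12\int_0^1(\alpha_t+1)^2\,\d t+X_1\Big]+\frac12.
\]
Feasible controls have $X_1\ge0$ by continuity of paths. Hence $\wh\alpha=-1$, with $\wh X_t=1-t$, is the unique optimal control. The constraint is inactive for $t<1$, so (ii) forces $\eta=0$ and (iii) forces $r_0=1$. The adjoint equation gives $Y=2$, and the minimum condition requires $0=\wh\alpha_t+Y_t=1$.

Thus both \cite[Theorem 3.12]{BWY} and $\mathrm{SMP}(\wh\alpha,0)$ fail. This happens although (R1) holds, the cost is strongly convex and $\alpha=0$ is strictly feasible. The missing multiplier is a Dirac mass at $t=1$.
\end{example}

\begin{example}[(R1) cannot be dropped]\label{ex:growth}
Let $b=x\tanh u$, $\sigma=f=0$, $g=x^2/2$, $\psi=u$ and $\kappa\in L^2\setminus L^4$. Condition (R2) holds by Remark~\ref{rem:inward}. Since $X_1=\kappa\exp(\int_0^1\tanh\alpha_t\,\d t)$, the control $\wh\alpha=0$ is optimal. Then $Y=r_0\kappa$, and the minimum condition gives $\eta=r_0\kappa^2$. As $\eta\in\Lb$, we must have $r_0=0$ and $\eta=0$, which contradicts (iii).
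\end{example}

\begin{example}[The conditional expectation is needed]\label{ex:adapted}
Let $b=g=\kappa=0$, $\sigma=1$, $f=u^2/2$, $I_2=\varnothing$ and
\[
\phi(t,x,\gamma)=x\int_0^1\gamma_s\,\d s-\frac{t^2}{2}+1-t.
\]
At $t=1$ the constraint reads $\langle W,\alpha\rangle_{\Lb}\ge\|W\|^2$, which forces $\|\alpha\|\ge\|W\|$. The control $\wh\alpha=W$ gives $\Phi(t)=1-t$, so it is feasible and hence optimal. By (i), $\mu=a\delta_1$ for some $a\ge0$.

The minimum condition of \cite{BWY} reads $r_0W_t=aW_1$ a.e., which forces $r_0=a=0$. Condition \eqref{eq:min} reads $r_0W_t=aW_t$, and it holds with $r_0=a=1/2$.
\end{example}

\subsection{The constrained LQ-MFC problem}

The linear-quadratic example of \cite[Section 4.3]{BWY} is covered by Theorem~\ref{thm:SMP}(a). There
\begin{gather*}
b=b_1x+b_2\E[X_t]+b_3u+b_4\E[\alpha_t],\qquad\sigma=\sigma_1x+\sigma_2\E[X_t]+\sigma_3u+\sigma_4\E[\alpha_t],\\
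f=\tfrac12(qx^2+vu^2),\qquad g=\tfrac\ell2(x-\E[X_T])^2,
\end{gather*}
with constants $q,\ell\ge0$ and $v>0$. The control set is $U=\R$, and the only constraint is $\psi=h_tx-u\ge0$ with $h$ continuous.

Assumption~\ref{ass1} and (R1) are immediate, and (R2) follows from Remark~\ref{rem:inward} with $w=-1$. Since $I_1=\varnothing$, we have $r_0>0$ and may rescale to $r_0=1$. Every optimal control therefore satisfies
\[
\wh\alpha_t=-v^{-1}\big(b_3Y_t+b_4\E[Y_t]+\sigma_3Z_t+\sigma_4\E[Z_t]+\eta_t\big),\qquad\eta_t\ge0,\qquad\eta_t(h_t\wh X_t-\wh\alpha_t)=0,
\]
in agreement with the formula given in \cite{BWY}.

\appendix
\section{Proofs of Auxiliary Results}\label{app}

Both proofs use the following fact, which is clear by induction. If $D_k\ge0$ are nondecreasing functions on $[0,T]$, then
\begin{equation}\label{eq:volterra}
D_{k+1}(t)\le c\int_0^tD_k(s)\,\d s\ \text{ for all } k,t\quad\Longrightarrow\quad D_k(T)\le\frac{(cT)^k}{k!}D_0(T).
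\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:diff}]
(i) and (ii). Let $(X,\alpha)$ range over a bounded subset of $\Sb\times\Lb$. By (A3), the first derivatives of $f$ are then bounded in $L^2(\d t\times\d\Pb)$, and those of $g$ and $\phi^i$ are bounded in $L^2(\Omega)$, uniformly in $t$. The first derivatives of $\psi$ are bounded by (A2). The mean value theorem and the Cauchy--Schwarz inequality give the Lipschitz bounds.

By (A1), the difference quotients of $B$, $\psi$, $f$ and $g$ along $(X+s\xi,\alpha+sv)$ converge a.e.\ to the stated derivatives. For $0<s\le1$ put
\[
R_t=1+|X_t|+|\xi_t|+|\alpha_t|+\|\alpha_t\|_2,\qquad\text{so that } R\in\Lb.
\]
Since $v$ is bounded, the quotients of $B$ and $\psi$ are dominated by $cR$, those of $f$ by $cR^2$, and those of $g$ by $c(1+|X_T|+|\xi_T|)^2$. Dominated convergence proves (ii) for $B$, $\Psi_j$ and $J$.

For $\Phi_i$, observe that $(t,s)\mapsto(X_t+s\xi_t,\widetilde\alpha^t+s\widetilde v^t)$ and $t\mapsto(\xi_t,\widetilde v^t)$ are continuous into $L^2(\Omega;\R^n\times\X)$. By (A1), the integrand in $\Phi_i(X+s\xi,\alpha+sv)(t)$ and its $s$-derivative are continuous in probability in $(t,s)$. By (A3) they have at most quadratic growth, so they are uniformly integrable. Hence $\Phi_i(X+s\xi,\alpha+sv)(t)$ and its $s$-derivative are continuous on the compact set $[0,T]\times[0,1]$. This shows that $\Phi_i$ takes values in $C[0,T]$, and uniform continuity gives the expansion in the supremum norm.

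(iii) Let $\beta^k\to\alpha$ in $\Lb$. Every subsequence has a further subsequence that converges a.e.\ and is dominated in $\Lb$. Along it, $B[X,\beta^k]\to B[X,\alpha]$ in $\Hb$ by (A1), (A3) and dominated convergence. So \eqref{eq:stab} with $\bar X=X$ gives $X^{\beta^k}\to X$.

By (A2), $\|(B_X\xi)_t\|_2\le c\|\xi_t\|_2$. Then \eqref{eq:I} and \eqref{eq:volterra} give $\|(B_X\Ic)^k\|^2\le(cT)^k/k!$, so the Neumann series of $1-B_X\Ic$ converges.

Finally, apply \eqref{eq:stab} with $\beta=\alpha+sv$ and $\bar X=X+s\Ic h=\kappa+\Ic(B[X,\alpha]+sh)$. By (ii), the residual is
\[
B[\bar X,\beta]-B[X,\alpha]-sh=s(B_X\Ic h+B_\alpha v-h)+o(s)=o(s).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:error}]
By (R1), (A2) and \eqref{eq:stab} with $\bar X=X^\alpha$,
\begin{equation}\label{eq:lipX}
\|X^\beta_t-X^\alpha_t\|_2^2\le c\int_0^t\|\beta_s-\alpha_s\|_2^2\,\d s.
\end{equation}
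This is the first claim.

For the second, put $\alpha^0=\alpha$ and $X^k=X^{\alpha^k}$, and let $\alpha^{k+1}$ be the control given by (R2) for the pair $(X^k,\alpha^k)$. Set $D_k(t)=\int_0^t\|\alpha^{k+1}_s-\alpha^k_s\|_2^2\,\d s$. Since $\psi[X^k,\alpha^{k+1}]\ge0$, condition (R2), \eqref{eq:lip} and \eqref{eq:lipX} give, for a.e.\ $t$,
\[
\|\alpha^{k+2}_t-\alpha^{k+1}_t\|_2^2\le c\|\psi[X^{k+1},\alpha^{k+1}]_t^-\|_2^2\le c\|X^{k+1}_t-X^k_t\|_2^2\le cD_k(t).
\]
By \eqref{eq:volterra},
\[
\sum_{k\ge0}\|\alpha^{k+1}-\alpha^k\|\le cD_0(T)^{1/2}\le c\|\psi[X^\alpha,\alpha]^-\|.
\]
So $\alpha^k$ converges to some $\bar\alpha\in\U$ within the required distance of $\alpha$. Lemma~\ref{lem:diff}(i) and \eqref{eq:lipX} give $\psi[X^{\bar\alpha},\bar\alpha]=\lim_k\psi[X^k,\alpha^{k+1}]\ge0$.
\end{proof}

\end{document}
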